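# Random density matrices: Limiting spectra along the Bures geodesic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bures distance between two states is attained by a pair of purifications, and their superpositions trace out the Bures geodesic. We study the spectra of the states on this geodesic when its end points are independent random density matrices of dimension $n$, with ancilla dimensions $m_1,m_2\ge n$, in the limit $n\to\infty$, $m_i/n\to c_i$. For $c_1,c_2>1$ we derive closed scalar equations that determine the limiting spectrum at every point; the case $c_i=1$ follows by continuity. At two points we solve these equations by quadrature. For $c_1=c_2$ these are the midpoint and the residual matrix, whose trace is the squared Bures distance. For $c_1=c_2=1$, the limiting fraction of scaled eigenvalues below a small $\lambda$ behaves as $\lambda^{4/5}$ at the midpoint and as $\lambda^{4/9}$ for the residual, with explicit constants. In that case the exponent $4/5$ holds everywhere strictly between the end points, and we obtain the purity along the geodesic in closed form.

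## I. Introduction

The Bures distance owes much of its use in quantum information theory to its connection with purifications. For invertible density matrices it is given by

$$d_B^2(\rho_1,\rho_2)=2-2\operatorname{tr}\sqrt{\rho_1\rho_2},\tag{1}$$

where the square root is the one with positive eigenvalues. By Uhlmann's theorem [1], $d_B$ is the smallest distance between purifications of the two states. If $|\psi_1\rangle,|\psi_2\rangle$ is an optimal pair, the reduced matrix of $\alpha|\psi_1\rangle+\beta|\psi_2\rangle$, for real $\alpha,\beta$, is

$$\Delta_{\alpha,\beta}=\alpha^2\rho_1+\beta^2\rho_2+\alpha\beta\left(\sqrt{\rho_1\rho_2}+\sqrt{\rho_2\rho_1}\right).\tag{2}$$

After normalization, the matrices with $\alpha,\beta\ge0$ form the Bures geodesic, and the other signs give its continuation [2,3]. In particular $\Delta_{1,1}$ is proportional to the *midpoint*, also called the Wasserstein mean [3]. We call $\Delta_{1,-1}$ the *residual*. It is positive semidefinite and its trace is $d_B^2$.

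For random states, much is known about this trace. Following Życzkowski and Sommers [4], Laha, Aggarwal and Kumar [5] obtained its exact mean from the spectral density of $\rho_1\rho_2$. Its variance appears in Ref. [6], and large-dimension fidelities in Refs. [7,8]. Entire spectra are known for the difference of two random states [7,9,10], for their mixture [7], and for the harmonic mean of Wishart matrices [11]. These are rational functions of the underlying matrices, to which the usual tools of free probability apply. Equation (2) is not rational, and we are not aware of an earlier determination of its spectrum.

We therefore ask what the states on the geodesic between two generic states look like. We show that for large dimension their spectra are determined by the spectral density of $\rho_1\rho_2$ through three scalar equations, which can be solved explicitly at two points. One consequence concerns the flat Hilbert–Schmidt measure. The fraction of scaled eigenvalues below $\lambda$ is of order $\lambda^{1/2}$ for either end point, whereas their mixture has a spectral gap. The states strictly between the end points show a third behavior, $\lambda^{4/5}$.

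The derivation uses loop equations, a standard technique for two-matrix models [12], and the classical solution of the scalar Riemann–Hilbert problem [13]. Section II contains the equations and their solution. Section III compares the resulting spectra with those of the end points and their mixture, and Sec. IV concludes. Limits and contour deformations are justified in the Appendices.

## II. Limiting spectra along the geodesic

Let $Z_1,Z_2$ be independent $n\times m_i$ matrices of standard complex Gaussian variables, with $m_i\ge n$. We put $W_i=Z_iZ_i^\dagger/n$ and $\rho_i=W_i/\operatorname{tr}W_i$, which is the ensemble of Ref. [5]. Throughout, $m_i/n\to c_i\in[1,\infty)$. It is convenient to work with

$$N_{\alpha,\beta}=\alpha^2W_1+\beta^2W_2+\alpha\beta\left(\sqrt{W_1W_2}+\sqrt{W_2W_1}\right).\tag{3}$$

Since $\operatorname{tr}W_i/n\to c_i$, the matrix $n\Delta_{\alpha,\beta}$ has the same limiting spectrum as $N_{\alpha/\sqrt{c_1},\,\beta/\sqrt{c_2}}$.

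Appendix A shows that the empirical eigenvalue distribution of $N_{\alpha,\beta}$ converges almost surely to a nonrandom, compactly supported law, whose moments are continuous in $(c_1,c_2)\in[1,\infty)^2$. We denote its distribution function by $F_{\alpha,\beta}$ and seek

$$g(\zeta)=\int\frac{dF_{\alpha,\beta}(\lambda)}{\zeta+\lambda},\qquad \zeta>0.\tag{4}$$

We write $\varphi(\cdot)$ for the almost sure limit of $n^{-1}\operatorname{tr}(\cdot)$. The derivations assume $c_1,c_2>1$, and the boundary cases are recovered by continuity.

### A. Mapping to a two-matrix model

Let $M$ be the unique positive definite solution of $MW_1M=W_2$, and let $S=M^{1/2}W_1M^{1/2}$ be the spectral geometric mean of Fiedler and Pták [14]. Then

$$W_1=M^{-1/2}SM^{-1/2},\qquad W_2=M^{1/2}SM^{1/2},$$

and $S^2$ is similar to $W_1W_2$. As $MW_1=\sqrt{W_2W_1}$, we have $N_{\alpha,\beta}=(\alpha+\beta M)W_1(\alpha+\beta M)$. Its eigenvalues are therefore those of $SC$, where

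$$C=\alpha^2M^{-1}+2\alpha\beta+\beta^2M\ \ge 0.\tag{5}$$

At fixed $W_1$, a variation $dM=M^{1/2}EM^{1/2}$ produces $dW_2=M^{1/2}(ES+SE)M^{1/2}$. The Jacobian of $M\mapsto W_2$ is thus $\prod_{j,k}(s_j+s_k)$, where $s_j$ are the eigenvalues of $S$. At fixed $M$, the Jacobian of $S\mapsto W_1$ is $(\det M)^{-n}$. The Wishart densities then give the joint density of the positive definite pair $(S,M)$:

$$\mathcal P\propto(\det S)^{m_1+m_2-2n}(\det M)^{m_2-m_1-n}\,e^{-n\operatorname{tr}S(M+M^{-1})}\prod_{j,k}(s_j+s_k).\tag{6}$$

The limiting spectral density $p(s)$ of $S$ follows from the known law of $W_1W_2$; see Appendix B. For $s>0$, let $t=t(s)$ be the unique solution of

$$(t-1)(t-c_1)(t-c_2)=s^2t,\qquad t>\max(c_1,c_2).$$

Then

$$p(s)=\frac1{\pi s}\sqrt{\frac{4c_1c_2}{t}-(t-1-c_1-c_2)^2}\tag{7}$$

on the interval $J$ where the radicand is nonnegative. For $c_1,c_2>1$, $J$ is a compact subset of $(0,\infty)$. We also need

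$$G(x)=\int_J\frac{p(s)\,ds}{x-s},\qquad V(x)=\frac{c_1+c_2-2}{x}-2G(-x),\qquad b=V+G.$$

The function $V$ is analytic for $\operatorname{Re}x>0$. The function $b$ is continuous up to both sides of $J$, where

$$b(s\pm i0)=u(s)\mp i\pi p(s),\qquad u(s)=\frac{t-1}{s}+\int_J\frac{p(s')\,ds'}{s+s'}>0.\tag{8}$$

Now let $P$ be a rational expression in $S,M$ that is regular on positive definite pairs. If its variation under $S\to S+E$ is $\sum_jA_jEB_j$, put $\operatorname{div}_SP=\sum_j\varphi(A_j)\varphi(B_j)$. Define $\operatorname{div}_MP$ in the same way. With $\nu=c_2-c_1$, integration by parts in Eq. (6) gives the loop equations (Appendix A)

$$\varphi\big[(M+M^{-1}-V(S))P\big]=\operatorname{div}_SP,\tag{9}$$

$$\varphi\big[(S-M^{-1}SM^{-1}+(1-\nu)M^{-1})P\big]=\operatorname{div}_MP.\tag{10}$$

### B. An arbitrary point of the geodesic

Let $Q=(\zeta S^{-1}+C)^{-1}$ and $R_x=(x-S)^{-1}$, and define

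$$K(x)=\varphi(R_xQ),\qquad K_1(x)=\varphi(R_xQM^{-1}),\qquad K_2(x)=\varphi(R_xQM).$$

These functions are analytic off $J$ and vanish at infinity. The order of $Q$ and $M^{\pm1}$ in them is immaterial, because transposition preserves the law of $(S,M)$. Since $QS^{-1}=(\zeta+SC)^{-1}$,

$$g=-K(0),\qquad \varphi(R_xQS^{-1})=\frac{K(x)+g}{x}.\tag{11}$$

We write $f_1\equiv f_2$ when $f_1-f_2$ extends analytically to the whole half-plane $\operatorname{Re}x>0$. By Liouville's theorem, each equivalence class contains at most one function that is analytic off $J$ and vanishes at infinity. It is recovered from any representative by a Cauchy integral around $J$.

The identity $Q(\zeta S^{-1}+C)=1$, together with Eq. (11), gives the first relation,

$$\zeta K\equiv x\left[G-\alpha^2K_1-2\alpha\beta K-\beta^2K_2\right].\tag{12}$$

Next take $P=R_xQ$ in Eq. (9), with $x$ nonreal. Under $S\to S+E$, the variations of $R_x$ and $Q$ are $R_xER_x$ and $\zeta QS^{-1}ES^{-1}Q$. Hence

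$$\operatorname{div}_SP=GK+\zeta g\,(K+g)/x.$$

The divided difference $[V(x)-V(s)]/(x-s)$ is analytic for $\operatorname{Re}x>0$, so $\varphi[V(S)P]\equiv VK$. We obtain

$$K_2+K_1\equiv\left(b+\frac{\zeta g}{x}\right)K.\tag{13}$$

Finally take $P=MY+YM$ in Eq. (10), where $Y=-R_xQR_{-x}$. This choice is made so that

$$SY+YS=R_xQ+QR_{-x},\qquad \varphi(Y)=\frac{K(x)-K(-x)}{2x}.$$

The left side of Eq. (10) is

$$\varphi\big[(M-M^{-1})(SY+YS)\big]+2(1-\nu)\varphi(Y),$$

and its first term equals $(K_2-K_1)(x)+(K_2-K_1)(-x)$.

Under $M\to M+E$, the variation of $Q$ is $-Q(\beta^2E-\alpha^2M^{-1}EM^{-1})Q$. Therefore

$$\begin{aligned}\operatorname{div}_M(MY)&=\varphi(Y)+\beta^2K_2(x)K(-x)-\alpha^2K(x)K_1(-x),\\ \operatorname{div}_M(YM)&=\varphi(Y)+\beta^2K(x)K_2(-x)-\alpha^2K_1(x)K(-x).\end{aligned}$$

Setting $L=\beta^2K_2-\alpha^2K_1$ and discarding terms analytic for $\operatorname{Re}x>0$, we arrive at

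$$K_2-K_1\equiv\frac{\nu}{x}K+L(x)K(-x)+L(-x)K(x).\tag{14}$$

These three relations close. For large $\zeta$, the functions $K,K_1,K_2$ are power series in $1/\zeta$ without constant term. Suppose their coefficients are known through order $j$. Equation (12) gives the coefficient of order $j+1$ of $K$, and hence of $g$. Equations (13) and (14) then give those of $K_1$ and $K_2$. The coefficients of $g$ are, up to sign, the moments of a compactly supported law, so we have proved the following.

**Result 1.** *For $c_1,c_2>1$ and all real $\alpha,\beta$, Eqs. (12)–(14) hold with $g=-K(0)$. Solved recursively in powers of $1/\zeta$, they determine $F_{\alpha,\beta}$.*

### C. The midpoint and the residual

#### 1. General ancilla dimensions

We now take $\alpha=1$, $\beta=\pm1$, and label the corresponding quantities by $\pm$. Equation (12) then involves $K_1$ and $K_2$ only through their sum, which Eq. (13) eliminates. Put

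$$\kappa=\zeta(1+g_\pm),\qquad f(x)=b(x)\pm2+\frac{\kappa}{x}.$$

The elimination gives $fK\equiv G$. Since $G\equiv f$, this reads

$$f\,(1-K)\equiv0.\tag{15}$$

By Eq. (8), $\operatorname{Re}f>0$ near $J$. For the upper sign this holds for every $\zeta>0$. For the lower sign it holds when $\zeta>2\max J$, because $\kappa>\zeta$. Thus $\ln f$ is analytic in a slit neighborhood of $J$, and its jump across $J$ is $-2\pi i\vartheta$, where

$$\vartheta(s)=\frac1\pi\arctan\frac{\pi s\,p(s)}{\kappa+s\,(u(s)\pm2)}.$$

This function is Hölder continuous and vanishes at the ends of $J$. Consequently $H(x)=\int_J\vartheta(s)(x-s)^{-1}ds$ has continuous boundary values with the same jump, and $H-\ln f$ is analytic across $J$.

Equation (15) now shows that

$$(1-K)e^{H}=f(1-K)\,e^{H-\ln f}$$

is analytic across $J$. It is also analytic off $J$ and tends to $1$ at infinity, so it equals $1$. Evaluation at $x=0$ gives $1+g_\pm=\exp\int_J\vartheta(s)\,ds/s$.

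This identity persists when one or both of the $c_i$ decrease to $1$. Indeed, $g_\pm$ converges, $p$ and $u$ converge pointwise, and $p$ converges in $L^1$ by Scheffé's lemma. Moreover, $\vartheta(s)/s$ is bounded by a fixed multiple of $p(s)$.

**Result 2.** *Let $c_1,c_2\ge1$. Let $\zeta>0$ for the upper sign and $\zeta>2\max J$ for the lower sign. Then, with $\kappa=\zeta(1+g_\pm(\zeta))$,*

$$\zeta=\kappa\,e^{-\Theta_\pm(\kappa)},\qquad g_\pm=e^{\Theta_\pm(\kappa)}-1,\tag{16}$$

*where*

$$\Theta_\pm(\kappa)=\frac1\pi\int_J\arctan\left(\frac{\pi s\,p(s)}{\kappa+s\,(u(s)\pm2)}\right)\frac{ds}{s}.\tag{17}$$

Since $\kappa$ increases strictly with $\zeta$, Eq. (16) is an explicit parametrization of the Stieltjes transform.

#### 2. Equal ancilla dimensions

For $c_1=c_2=c$, the laws $F_\pm$ are the limiting spectra of $cn\Delta_{1,\pm1}$, so they describe the midpoint and the residual. In this case $G$ is algebraic, and the integration in Eq. (17) can be rotated to the imaginary axis. Define $\eta$ as a function of $\xi\in(0,\infty)$ through the parameter $\omega\in(0,1)$:

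$$\xi=(c-\omega)\sqrt{\frac{1-\omega}{\omega}},\qquad \eta=\sqrt{16\xi^2+4(1-\omega)(4c-1-3\omega)}.\tag{18}$$

The rotation is carried out in Appendix C. It makes the integrands elementary and removes the restriction on $\zeta$.

**Result 3.** *For $c_1=c_2=c\ge1$, Eq. (16) holds for both signs and all $\zeta>0$, with*

$$\Theta_+(\kappa)=\frac1\pi\int_0^\infty\left(\arctan\frac{\eta}{\kappa}-\arctan\frac{4\xi}{\kappa}\right)\frac{d\xi}{\xi},\tag{19}$$

$$\Theta_-(\kappa)=\frac1\pi\int_0^\infty\arctan\left(\frac{\eta-4\xi}{\kappa}\right)\frac{d\xi}{\xi}.\tag{20}$$

## III. Comparison with the end points and their mixture

In this section $c_1=c_2=c$. For $c=1$, each end point follows the Marchenko–Pastur law, with $F_{1,0}(\lambda)\sim(2/\pi)\lambda^{1/2}$ at the origin and purity $n\operatorname{tr}\rho_i^2\to2$. The mixture $(\rho_1+\rho_2)/2$ follows a scaled Marchenko–Pastur law of parameter $2$, which has a gap at the origin and scaled purity $3/2$.

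### A. Small eigenvalues

We first note that $\kappa\to0$ as $\zeta\to0$. Otherwise the limiting law would have an atom at zero, while Eq. (16) would keep $g_\pm$ bounded.

Suppose $h$ is positive and continuous on $(0,1]$, with $h(\xi)\sim A\xi^a$ at zero for some $A,a>0$. Then, as $\kappa\to0$,

$$\frac1\pi\int_0^1\arctan\left(\frac{h(\xi)}{\kappa}\right)\frac{d\xi}{\xi}=\frac1{2a}\ln\frac A\kappa+o(1).\tag{21}$$

To see this, bound $h$ between $(A\pm\epsilon)\xi^a$ on a short interval $(0,\delta)$ and use $\int_0^T\arctan y\,dy/y=\frac\pi2\ln T+o(1)$. On $[\delta,1]$ the arctangent tends uniformly to $\pi/2$.

By Eq. (18), $\eta-4\xi\sim(4c-1)/(2\xi)$ as $\xi\to\infty$. The range $\xi>1$ therefore contributes $O(\kappa)$ to $\Theta_+$. By Eq. (21), applied after $\xi\to1/\xi$, it contributes $\frac12\ln[(4c-1)/(2\kappa)]+o(1)$ to $\Theta_-$.

*The case $c=1$:* Here $\eta\sim2\sqrt3\,\xi^{2/3}$ as $\xi\to0$, so

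$$\Theta_+=\frac34\ln\frac{2\sqrt3}{\kappa}-\frac12\ln\frac4\kappa+o(1),\qquad \Theta_-=\frac34\ln\frac{2\sqrt3}{\kappa}+\frac12\ln\frac3{2\kappa}+o(1).$$

Both diverge, so $g_\pm\sim e^{\Theta_\pm}$ and $\kappa\sim\zeta g_\pm$. Eliminating $\kappa$ gives

$$g_+^5\sim\frac{3\sqrt3}{2\zeta},\qquad g_-^9\sim\frac{54\sqrt3}{\zeta^5}.$$

*The case $c>1$:* Now $\eta\sim4q\xi$, where $q=\sqrt{c/(c-1)}$. The same steps give

$$g_+\to\sqrt q-1,\qquad g_-^4\sim\frac{2(4c-1)(q-1)}{\zeta^2}.$$

We pass to distribution functions by Karamata's Tauberian theorem [15], regarding $g$ as an iterated Laplace transform. If $g(\zeta)\sim A\zeta^{-\sigma}$ at zero with $0<\sigma<1$, the theorem gives

$$F(\lambda)\sim\frac{A\sin\pi\sigma}{\pi(1-\sigma)}\,\lambda^{1-\sigma}.$$

Finally, for $0<\alpha\le\beta$, Eq. (5) gives $\alpha^2C_+\le C\le\beta^2C_+$. Conjugating by $S^{1/2}$ and applying the min–max principle, we find

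$$F_+(\lambda/\beta^2)\le F_{\alpha,\beta}(\lambda)\le F_+(\lambda/\alpha^2).$$

The case $0<\beta\le\alpha$ is symmetric.

**Result 4.** *For $c_1=c_2=1$, as $\lambda\downarrow0$,*

$$F_+(\lambda)\sim\frac{5\sin(\pi/5)}{4\pi}\left(\frac{3\sqrt3}{2}\right)^{1/5}\lambda^{4/5},\tag{22}$$

$$F_-(\lambda)\sim\frac{9\sin(5\pi/9)}{4\pi}\left(54\sqrt3\right)^{1/9}\lambda^{4/9}.\tag{23}$$

*In this case, for every fixed $\alpha,\beta>0$, the ratio $F_{\alpha,\beta}(\lambda)/\lambda^{4/5}$ stays between two positive constants as $\lambda\downarrow0$. For $c_1=c_2=c>1$,*

$$\int\frac{dF_+(\lambda)}{\lambda}=\left(\frac c{c-1}\right)^{1/4}-1,\qquad F_-(\lambda)\sim\frac2\pi\big[2(4c-1)(q-1)\big]^{1/4}\lambda^{1/2}.\tag{24}$$

Thus, for the Hilbert–Schmidt measure, the exponent jumps from $1/2$ to $4/5$ as soon as one moves from either end point toward the other, but no gap opens.

### B. Trace and purity

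Expansion of Eq. (17) gives $\Theta_\pm=\kappa^{-1}-A_\pm\kappa^{-2}+B_\pm\kappa^{-3}+\cdots$, where

$$A_\pm=\int_Js(u\pm2)\,p\,ds,\qquad B_\pm=\int_Js^2\left[(u\pm2)^2-\frac{\pi^2p^2}{3}\right]p\,ds.$$

Matching powers of $1/\zeta$ in Eq. (16) yields

$$\varphi(N_\pm)=\tfrac12+A_\pm,\qquad \varphi(N_\pm^2)=\tfrac23+2A_\pm+B_\pm.\tag{25}$$

Equation (20) is odd in $\kappa$, so $A_-=0$ and $d_B^2\to1/(2c)$. At $c=1$ this reproduces the value $d_B\to1/\sqrt2$ of Ref. [7], which provides a check.

For $c=1$ the parameter $t$ runs over $[1,4]$, and Eqs. (7) and (C3) become

$$s^2=\frac{(t-1)^3}{t},\qquad (\pi sp)^2=\frac{(t-1)^2(4-t)}{t},\qquad s(u+2)=3(t-1),$$

$$p\,ds=\frac{2t+1}{2\pi t}\sqrt{\frac{4-t}{t}}\;dt.$$

Against this measure, $t-1$ and $s^2$ both have mean $1$. The mean of $s(t-1)$ is $5/4$, and that of $(t-1)^2$ is $1/3+9\sqrt3/(4\pi)$. Using $(t-1)^2/t=(t-1)^2-s^2$, we obtain

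$$A_+=3,\qquad B_+=\frac{18\sqrt3}{\pi}+4,\qquad B_-=\frac{18\sqrt3}{\pi}-10.$$

The first two moments of $F_{\alpha,\beta}$ are symmetric homogeneous polynomials in $(\alpha,\beta)$, of degrees two and four. They are fixed by their values at $(1,0)$ and $(1,\pm1)$.

**Result 5.** *For $c_1=c_2=1$ and real $(\alpha,\beta)\ne(0,0)$, the state $\rho=\Delta_{\alpha,\beta}/\operatorname{tr}\Delta_{\alpha,\beta}$ satisfies, almost surely,*

$$n\operatorname{tr}\rho^2\to\frac{2(\alpha^4+\beta^4)+5\alpha\beta(\alpha^2+\beta^2)+\left(\frac{18\sqrt3}{\pi}-\frac{10}3\right)\alpha^2\beta^2}{\left(\alpha^2+\beta^2+\frac32\alpha\beta\right)^2}.\tag{26}$$

At the midpoint this equals $128/147+72\sqrt3/(49\pi)\approx1.681$, between the values for the mixture and for the end points. For the normalized residual it is approximately $2.362$.

## IV. Summary and outlook

We have obtained closed equations for the limiting spectrum on the Bures geodesic through two independent random density matrices. We solved them by quadrature at two points, which for equal ancilla ratios are the midpoint and the residual. For the Hilbert–Schmidt measure, the solution gives the exponents $4/5$ and $4/9$ and the purity along the geodesic.

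The convergence argument of Appendix A uses only asymptotic freeness and norm bounds, so the same limiting laws hold for real Gaussian $Z_i$. There, $N_+/4$ is the covariance of the Wasserstein barycenter of the centered Gaussian laws with covariances $W_1$ and $W_2$. For $m_1=m_2$, the eigenvalues of $nN_-$ are the squared singular values of the orthogonal Procrustes residual $Z_1-Z_2O$ [3].

Several questions remain open. We have not solved Eqs. (12)–(14) by quadrature when $\alpha^2\ne\beta^2$, and we do not know whether the exponent $4/9$ holds for all $\alpha\beta<0$. Result 4 also takes $n\to\infty$ first. For $m_1=m_2=n$ it suggests that the smallest eigenvalues of $N_+$ and $N_-$ have orders $n^{-5/4}$ and $n^{-9/4}$, but a proof would require local estimates.

## Appendix A: Existence of the limits and the loop equations

We use two standard facts. First, $W_1,W_2$ are almost surely asymptotically free, with Marchenko–Pastur limits whose mixed moments are polynomials in $c_1,c_2$ [16]. Second, the extreme eigenvalues of $W_i$ converge almost surely to $(\sqrt{c_i}\pm1)^2$ [17].

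Consider an expression built from $W_1,W_2$ by sums, products and continuous functions of Hermitian matrices. On norm-bounded sets it is a limit of noncommutative polynomials, uniformly in $n$. Its normalized trace therefore converges almost surely to a constant that is continuous in $(c_1,c_2)$. For $c_1,c_2>1$ the spectra of $W_1,W_2,S,M$ eventually lie in a fixed interval $I\subset(0,\infty)$, which we take compact. Inverses are then allowed too, and this covers every trace in Sec. II.

To include $c_i=1$, let $U$ be the unitary polar factor of $T=W_2^{1/2}W_1^{1/2}$. Then $MW_1^{1/2}=W_2^{1/2}U$, so

$$N_{\alpha,\beta}=XX^\dagger,\qquad X=\alpha W_1^{1/2}+\beta W_2^{1/2}U.$$

In particular $\|N_{\alpha,\beta}\|$ stays bounded. Replace $U$ by the contraction $U_\epsilon=T(T^\dagger T+\epsilon^2)^{-1/2}$, to which the preceding argument applies. We have

$$\frac1n\operatorname{tr}|U-U_\epsilon|^2\to\int\left(1-\frac{s}{\sqrt{s^2+\epsilon^2}}\right)^2p(s)\,ds.$$

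The right side is continuous in $(c_1,c_2)$ and decreases to zero with $\epsilon$, locally uniformly by Dini's theorem. By the Cauchy–Schwarz inequality, the replacement changes each moment by at most a constant times the square root of this quantity. Convergence and continuity of the moments of $N_{\alpha,\beta}$ follow.

For Eqs. (9) and (10), let $c_1,c_2>1$. Choose a smooth $h\ge0$ that vanishes on $I$ and equals $1$ outside a larger compact subinterval of $(0,\infty)$. Choose a smooth $\theta$ with $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$. The cutoff

$$\chi=\theta\big(\operatorname{tr}h(S)+\operatorname{tr}h(M)\big)$$

has compact support among positive definite pairs and almost surely equals $1$ for large $n$.

The divergence of $\chi\mathcal PP$ in either matrix variable integrates to zero. It has three contributions:

- Differentiating $P$ gives $\sum_j\operatorname{tr}A_j\operatorname{tr}B_j$.
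- Differentiating $\ln\mathcal P$ gives $-n^2$ times the finite-$n$ version of the left side of Eq. (9) or (10), with $G$ replaced by its empirical counterpart.
- Differentiating $\chi$ gives a single trace, which is $O(n)$.

After division by $n^2$, all terms are uniformly bounded on the support of $\chi$. Dominated convergence gives the two equations.

## Appendix B: The spectral density of $S$

The Marchenko–Pastur law of parameter $c$ has $S$-transform $1/(c+w)$, and $S$-transforms multiply for products of free variables [16]. Hence $w=\varphi[S^2(x^2-S^2)^{-1}]$ satisfies

$$x^2w=(1+w)(c_1+w)(c_2+w),\qquad G(x)-G(-x)=\frac{2(1+w)}{x}.\tag{B1}$$

As $x^2\uparrow0$, $w$ tends to $-1$ plus the mass at zero. This limit must be one of $-1,-c_1,-c_2$, so there is no such mass. Elsewhere the law has a density, because $w$ is locally bounded.

For $x=s>0$, the number $-t(s)$ is a simple root of the cubic, and it diverges as $s\to\infty$. Since $w\to0$ there, analytic continuation shows that the boundary value of $w$ is always one of the other two roots. These have sum $t-1-c_1-c_2$ and product $c_1c_2/t$. Stieltjes inversion gives Eq. (7). Equation (8) follows on writing

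$$b(x)=\frac{c_1+c_2+2w}{x}-G(-x).$$

For $t\ge\max c_i$, the function $t(t-1-c_1-c_2)^2$ decreases to zero and then increases. Its initial value is $(\max c_i)(1+\min c_i)^2\ge4c_1c_2$, with strict inequality when both $c_i>1$. Thus $J$ is an interval. When both $c_i>1$, it is separated from zero and $p$ has square-root zeros at its ends.

## Appendix C: Rotation of the contour for equal ancilla dimensions

Let $c_1=c_2=c>1$ and $\Omega=\mathbb C\setminus(J\cup-J)$. By Eq. (B1), $c+w$ does not vanish on $\Omega$, and

$$xv^3-(c-1)v^2-xv+c=(xv-c-w)\left(v^2+\frac{1+w}{x}\,v-\frac{c}{c+w}\right).\tag{C1}$$

One root is $v_0=(c+w)/x$. The quadratic factor has coefficients analytic on $\Omega$, and its discriminant is

$$D^2=\frac{(2c+w)^2+w}{(c+w)^2}.\tag{C2}$$

Every root satisfies $x=c/v+v/(1-v^2)$, so a root can be purely imaginary only if $x$ is. For imaginary $x$, however, $w\in[-1,0)$ and $D^2>0$, so the roots of the quadratic have the nonzero real parts $\pm D/2$. These two roots therefore never meet the imaginary axis. They tend to $\pm1$ at infinity, and hence define analytic functions $v_\pm$ on $\Omega$ with $\pm\operatorname{Re}v_\pm>0$. We set $D=v_+-v_-$.

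For $\operatorname{Re}x>0$, the number of roots of the cubic in the left half-plane is constant. It equals one, as large positive $x$ shows. Hence $v_-$ continues analytically across $J$ and is real there. Likewise $v_+(x)=-v_-(-x)$ continues across $-J$.

Equation (B1) can now be written as

$$G(x)+2v_+(x)-2=G(-x)-2v_-(x)-2.$$

The left side is analytic off $J$, the right side is analytic off $-J$, and both vanish at infinity. Both are therefore zero. Together with $v_0+v_++v_-=(c-1)/x$, this gives $b=2(v_0-v_-)-2$.

In the interior of $J$, the roots $v_0$ and $v_+$ are complex conjugates. The negative root is $v_-=(c-t)/s$, since any root $w$ of Eq. (B1) yields a root $(c+w)/x$ of Eq. (C1). Comparison with Eq. (8) gives

$$2D(s+i0)=u+2+i\pi p,\qquad s(u+2)=3t-1-2c.\tag{C3}$$

By Eq. (C2), $D=2+O(x^{-2})$ at infinity, so $x(D-2)$ is bounded on $\Omega$. For large $\kappa$, the functions

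$$\ell_+(x)=\ln\left(1+\frac{2x(D-2)}{\kappa+4x}\right),\qquad \ell_-(x)=\ln\left(1+\frac{2x(D-2)}{\kappa}\right)$$

are thus analytic in the first quadrant and continuous up to its boundary. They are $O(x)$ at zero, $O(1/x)$ at infinity, and real on $(0,\infty)\setminus J$. Equations (17) and (C3), followed by Cauchy's theorem, give

$$\pi\Theta_\pm(\kappa)=\operatorname{Im}\int_0^\infty\ell_\pm(s+i0)\frac{ds}{s}=\operatorname{Im}\int_0^\infty\ell_\pm(i\xi)\frac{d\xi}{\xi}.$$

At $x=i\xi$, put $w=-\omega$ and $\eta=2\xi D$. Equations (B1) and (C2) reduce to Eq. (18), and we obtain Eqs. (19) and (20) for large $\kappa$.

It remains to extend the range. Since $\xi\ge(1-\omega)^{3/2}$, Eq. (18) implies, for all $c\ge1$,

$$0<\eta-4\xi\le\min\left\{2\sqrt{4c-1}\;\xi^{1/3},\ \frac{4c-1}{2\xi}\right\}.\tag{C4}$$

Each arctangent expression in Eqs. (19) and (20) is an integral of $\kappa/(\kappa^2+y^2)$ over a $y$-interval of length $\eta-4\xi$. This kernel is bounded in modulus by $1/\operatorname{Re}\kappa$. Both integrals are therefore analytic for $\operatorname{Re}\kappa>0$, and the identity

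$$1+g_\pm=\exp\Theta_\pm\big(\zeta(1+g_\pm)\big)$$

extends from large $\zeta$ to all $\zeta>0$. Finally, Eq. (C4) permits dominated convergence as $c\downarrow1$, which completes the proof of Result 3. The second identity in Eq. (C3) also passes to this limit.
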